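# Robust output-feedback stabilization of perturbed integrator chains: domination with a variable homogeneity degree is necessary and sufficient, up to a constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an integrator chain of arbitrary order $r\ge1$ whose first state is measured. Each link is perturbed, with a bound that may be any continuous nondecreasing function of the magnitudes of the states. No triangular structure is assumed. The controller must have a positive margin: at both sensor and actuator, it must tolerate bounded additive errors and small relative errors whose memory fades at an unknown rate. We prove that such a controller exists for some positive multiple of the bounds if and only if the bounds are dominated along a dilation with a variable, bounded homogeneity degree and an unbounded control scale. Necessity holds for all causal controllers, and sufficiency is obtained with an explicit controller of dimension $r+1$. In particular, a positive margin excludes bounds of superpolynomial growth. For a known input gain, the largest power of the output that can be tolerated as a matched perturbation with a small margin $c$ is of order $c^{-1}\log(1/c)$.

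## I. Introduction

Integrator chains with uncertain terms are the basic model of higher order sliding mode control [2] and of much of nonlinear output-feedback theory. They are usually stabilized by domination. One designs a homogeneous controller for the pure chain [3], [4] and checks that the perturbations are negligible along the corresponding dilation [5]. In [6], one degree is used near the origin and another near infinity, which gives global output feedbacks for feedback and feedforward systems with power bounds. Laghrouche, Harmouche and Chitour [1] proposed to treat the degree as a design variable that changes with the size of the state, and applied this idea to bounded and fixed-time state feedback; see also [7]. A related line of work rescales a linear controller by a state-dependent or dynamic gain [8]–[11].

These results give sufficient conditions. They do not tell us whether a controller of a different kind could succeed where every choice of degree fails. Known converse results include counterexamples for particular power nonlinearities [12], structural conditions for quadratic stabilizability of linear systems [13], and the necessity of the small-gain condition for linear loops [14]. Some adaptive controllers are known to have no robustness margin [15], and limits of feedback have been determined for discrete-time models [16], [17]. To our knowledge, no characterization is available for integrator chains with general nonlinear bounds.

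In this paper, we give such a characterization for output feedback with a positive margin against dynamic sensor and actuator errors. It holds up to a constant factor in the size of the perturbations. We show that every controller with such a margin determines a dilation of bounded variable degree along which the perturbations are dominated. Conversely, one controller, with gains depending only on the order and on the ranges of the degree and of the input gain, works along every such dilation.

Section II states the problem and the main theorem. Sufficiency is proved in Section III and necessity in Section IV. Section V treats special cases, and Section VI concludes.

## II. Problem formulation, motivation and contribution

### A. Problem formulation

Consider the system

$$
\dot z_i=z_{i+1}+\varphi_i\quad(1\le i<r),\qquad \dot z_r=\gamma u+\varphi_r+w,\qquad y=z_1+n. \tag{1}
$$

The gain $\gamma(t)$ lies in $[\gamma_m,\gamma_M]$, normalized so that $0<\gamma_m\le1\le\gamma_M$. The perturbations satisfy

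$$
|\varphi_i(t)|\le\phi_i(|z_1(t)|,\dots,|z_r(t)|),\qquad 1\le i\le r, \tag{H1}
$$

where each $\phi_i:\mathbb R_+^r\to\mathbb R_+$ is continuous and nondecreasing in every variable. The problem of [1] corresponds to $\phi_r\equiv\bar\varphi$ and $\phi_i\equiv0$ for $i<r$.

Relations between signals hold almost everywhere. Inequalities and maxima of vectors are taken componentwise. Let $\|f\|_t$ be the essential supremum of $|f|$ on $[0,t]$, and $\|f\|_a$ its essential upper limit at infinity. The sensor error $n$ and the actuator error $w$ satisfy

$$
|n(t)|\le\max\{d,c\|z_1\|_t\},\qquad |w(t)|\le\max\{d,c\|u\|_t\}, \tag{H2}
$$

$$
\|n\|_a\le\max\{d',c\|z_1\|_a\},\qquad \|w\|_a\le\max\{d',c\|u\|_a\}. \tag{H3}
$$

Here $c\in(0,1)$, and $d,d'\ge0$ are unknown to the controller. This is the description of uncertainty used in nonlinear small-gain theory [18], [19]. For example, it covers $n=n_0+\Delta z_1$, with $n_0$ bounded and $\Delta$ a stable linear filter of $L^\infty$ gain at most $c/2$. No rate of decay is assumed for the memory of the errors.

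**Definition 1.** A *controller* is a family of triples of signals $(y,u,\zeta)$, defined on intervals starting at $0$, which is closed under restriction and under increasing unions. The internal signal $\zeta$ may take values in any set. A *run* is a solution of (1) with measurable, locally bounded signals, together with a $\zeta$ such that $(y,u,\zeta)$ belongs to the family.

We require only well-posedness. For every bounded measurable continuation of $(\gamma,\varphi,n,w)$, a run on $[0,T]$ can be prolonged either to $[0,\infty)$ or to an interval $[0,T')$ on which $(z,u)$ is unbounded. This includes $T=0$ with any $z(0)$.

Discontinuous, time-varying, hybrid and infinite-dimensional controllers are thus allowed.

**Definition 2.** A controller *stabilizes $\phi$ with margin $c$* if there are nondecreasing functions $\alpha,\beta:\mathbb R_+\to\mathbb R_+$, with $\alpha(s)\to0$ as $s\to0$, such that:

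- (S1) every run satisfying (H1) and (H2) has $|z|+|u|\le\beta(|z(0)|+d)$;
- (S2) every run on $[0,\infty)$ satisfying (H1)–(H3) has $\|z\|_a\le\alpha(d')$ and $\|u\|_a\le\beta(d')$.

### B. Motivation behind a variable homogeneity degree

A signal of amplitude $\rho$ and frequency $\lambda$ has successive derivatives of sizes $\rho,\rho\lambda,\dots,\rho\lambda^r$. A homogeneous controller of degree $\kappa$ works at the frequency $\lambda=\rho^\kappa$. Varying the degree amounts to choosing another function $\lambda(\rho)$.

**Definition 3.** Let $q\ge1$. A *$q$-profile* is a continuous, piecewise $C^1$ function $\lambda:(0,\infty)\to(0,\infty)$ whose degree $\kappa(\rho)=\rho\lambda'(\rho)/\lambda(\rho)$ lies in $[-1/r,(q-1)/r]$. Put

$$
g_i(\rho)=\rho\lambda(\rho)^{i-1}\quad(1\le i\le r+1),\qquad g=(g_1,\dots,g_r).
$$

The profile is *proper* if the control scale $g_{r+1}$ is unbounded. We say that $\phi$ is *$M$-dominated* by the profile if

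$$
\phi_i(g(\rho))\le M g_{i+1}(\rho)\qquad(\rho>0,\ 1\le i\le r). \tag{2}
$$

An informal calculation suggests why the degree should be bounded. Take $r=1$, $\gamma=1$ and $u=-|y|^p\operatorname{sign}y$. A peak $Z$ of the state allows a control peak $((1+c)Z)^p$. The resulting actuator error can move the state to $(c^{1/p}(1+c)+c)Z$. This is smaller than $Z$ only if $p$ is at most of order $c^{-1}\log(1/c)$. Section IV proves that no causal controller escapes this restriction.

### C. Contribution

**Theorem 1.** *Let $\phi$ be as in (H1), with stabilization understood as in Definition 2.*

1. *Some positive multiple of $\phi$ can be stabilized with a positive margin if and only if $\phi$ is $M$-dominated by a proper $q$-profile for some finite $M$ and $q$.*
2. *There is a margin $c>0$ with which each positive multiple of $\phi$ can be stabilized if and only if there is $q$ such that, for every $M>0$, some proper $q$-profile $M$-dominates $\phi$.*

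Both statements follow from Theorems 2 and 3 below, whose constants do not depend on $\phi$. A search over all causal controllers is thus reduced to a search for one scalar function satisfying (2).

## III. Controller design

Let $J$ be the upper shift matrix and $e_1,\dots,e_r$ the canonical basis. Constants in this section depend only on $r,q,\gamma_m,\gamma_M$. The unnumbered constant $C$ may change from line to line.

### A. Useful lemmas

The logarithmic derivative of $g_i$ with respect to $\log\rho$ is $p_i=1+(i-1)\kappa$. It lies in $[1/r,q]$ for $i\le r$, and in $[0,q]$ for $i=r+1$. Hence, for $s\ge1$,

$$
g_i(\rho)\le g_i(s\rho)\le s^qg_i(\rho)\quad(i\le r+1),\qquad g_i(s\rho)\ge s^{1/r}g_i(\rho)\quad(i\le r). \tag{3}
$$

We extend the $g_i$ to $\rho=0$ by continuity.

**Lemma 1.** *There is $C_0=C_0(r)\ge1$ with the following property. Let $\dot z=Jz+f$ on an interval $I$ of length $1/\lambda$, with $|f_i|\le s\lambda^i$. If $|z_1|\le s$ on a subset of measure at least $|I|/2$, then $|z_i|\le C_0s\lambda^{i-1}$ on $I$.*

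*Proof.* By scaling, take $s=\lambda=1$. Then $z$ differs by a bounded amount from a solution of $\dot x=Jx$. The polynomial $x_1$ has degree less than $r$ and is bounded on the given subset by a constant depending on $r$. That subset contains $r$ points at mutual distance at least $1/(4r)$. Lagrange interpolation bounds $x_1$ and its derivatives. ∎

The next lemma is a version of the coupled Lyapunov inequalities of [9], [10]. Let $\mathcal D$ be the set of diagonal matrices with entries in $[1/r,q]$.

**Lemma 2.** *There are $k,l\in\mathbb R^r$, $a>0$, and Euclidean norms $V(\xi,\eta)$ on $\mathbb R^{2r}$ and $Y(\eta)$ on $\mathbb R^r$, such that for all $\gamma\in[\gamma_m,\gamma_M]$ and $D\in\mathcal D$:*

- *$\dot V\le-aV$ along $\dot\xi=J\xi-\gamma e_rl^T\eta$, $\dot\eta=J\eta+k(\xi_1-\eta_1)$, and along $\dot\xi=-D\xi$, $\dot\eta=-D\eta$;*
- *$\dot Y\le-aY$ along $\dot\eta=J\eta-k\eta_1$, and along $\dot\eta=-D\eta$.*

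*Proof.* We first construct $l$ and a positive definite form $x^TPx$ whose derivative is negative definite along $\dot x=-Dx$ and along $\dot x=(J-\gamma e_rl^T)x$. We use induction on the dimension, keeping the interval $[1/r,q]$ fixed. In dimension one, take $P=l=1$.

Given $P',l'$ in dimension $m-1$, write $x=(x',x_m)$, put $s=x_m+l'^Tx'$, and consider $x'^TP'x'+bs^2$. Its derivative along $-Dx$ is at most

$$
-a'|x'|^2-2bs^2/r+Cb|s||x'|
$$

for some $a'>0$. This is negative definite for small $b>0$. With the feedback $-hs$, the derivative is at most

$$
-a'|x'|^2+C|s|(|x'|+|s|)-2b\gamma_mhs^2,
$$

which is negative definite for large $h$. This completes the induction.

Let $\Pi$ reverse the order of the coordinates, and put

$$
F=\Pi(J-e_rl^T)^T\Pi=J-(\Pi l)e_1^T,\qquad Q=\Pi P^{-1}\Pi.
$$

Then $Q$ is a strict Lyapunov matrix for $F$ and for every $-D$. For a new parameter $h\ge1$, set $k_i=h^il_{r+1-i}$ and $\Delta=\operatorname{diag}(h^{r-i})$, so that $\Delta(J-ke_1^T)\Delta^{-1}=hF$. Define

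$$
x=\Delta(\xi-\eta),\qquad V^2=\xi^TP\xi+x^TQx,\qquad Y^2=(\Delta\eta)^TQ\Delta\eta.
$$

Along the first system of the lemma, $\dot x=hFx-\gamma e_rl^T\eta$ and $\eta=\xi-\Delta^{-1}x$. Therefore

$$
\tfrac{d}{dt}V^2\le-a'|\xi|^2-a'h|x|^2+C|x|(|\xi|+|x|),
$$

with $a'>0$ and $C$ independent of $h$. Take $h$ large. The other three derivatives are negative definite by construction, since $\Delta$ commutes with $D$. Compactness gives a common rate $a$. ∎

### B. Control of a chain with bounded perturbations

Given a $q$-profile $\lambda$, consider the controller

$$
\begin{aligned}
\dot{\hat z}_i&=\hat z_{i+1}+k_i\lambda(\rho)^i\big(\operatorname{sat}_\rho(y)-\hat z_1\big),\qquad 1\le i\le r,\quad \hat z_{r+1}=0,\\
\dot\rho&=K|y|\,\lambda(\max\{\rho,|y|\})-\mu\rho\lambda(\rho),\\
u&=-\sum_{i=1}^r l_i\lambda(\rho)^{r+1-i}\hat z_i,
\end{aligned} \tag{4}
$$

where $\operatorname{sat}_\rho$ is the projection onto $[-\rho,\rho]$. As in [9], [10], this is a linear controller with a dynamic gain. Here $\rho$ follows the amplitude of the output, and the profile converts that amplitude into a frequency.

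Put $\delta_0=n$, $\delta_i=\varphi_i$ for $1\le i<r$, and $\delta_r=\varphi_r+w$. Where $\rho>0$, define

$$
\xi_i=\frac{z_i}{g_i(\rho)},\qquad \eta_i=\frac{\hat z_i}{g_i(\rho)},\qquad \tilde\delta_i=\frac{\delta_i}{g_{i+1}(\rho)},\qquad v=\frac y\rho=\xi_1+\tilde\delta_0.
$$

Write $\dot\rho/\rho=\lambda(\rho)(\nu-\mu)$. Then $\nu=K|v|$ if $|v|\le1$, and $\nu=Kg_2(|y|)/g_2(\rho)\ge K$ otherwise. With $D=\operatorname{diag}(p_i)\in\mathcal D$, we obtain

$$
\begin{aligned}
\lambda^{-1}\dot\xi&=J\xi-\gamma e_rl^T\eta+(\tilde\delta_1,\dots,\tilde\delta_r)^T-(\nu-\mu)D\xi,\\
\lambda^{-1}\dot\eta&=J\eta+k(\operatorname{sat}_1v-\eta_1)-(\nu-\mu)D\eta.
\end{aligned}
$$

Moreover, $|\operatorname{sat}_1v-\xi_1|\le|\tilde\delta_0|+2|\xi_1|\nu/K$. Lemma 2 gives $C_1$, independent of $K$ and $\mu$, such that

$$
\begin{aligned}
\lambda^{-1}\dot V&\le-a(1+\nu)V+C_1(\mu+\nu/K)V+C_1\max_i|\tilde\delta_i|,\\
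\lambda^{-1}\dot Y&\le-(a-C_1\mu)Y+C_1.
\end{aligned} \tag{5}
$$

Fix $\mu=\min\{a/(2C_1),2^{-q-1}\}$ and $K=\max\{2C_1/a,4\}$. By (5), the inequality $Y\le2C_1/a$ is preserved. The state space of the controller is taken to be the closed set

$$
\Omega=\{(\hat z,\rho):\rho>0,\ Y(\eta)\le2C_1/a\}\cup\{0\}.
$$

On this set, for some $C_2\ge1$,

$$
|\hat z_i|\le C_2g_i(\rho),\qquad |u|\le C_2g_{r+1}(\rho). \tag{6}
$$

The controller may be discontinuous at $\rho=0$. A *solution* is a locally Lipschitz path in $\Omega$, together with a control satisfying (6), such that (4) holds almost everywhere on $\{\rho>0\}$ and $y=0$ almost everywhere on $\{\rho=0\}$.

This controller is well posed. Local existence is standard where $\rho>0$. To start from $\rho=0$, replace $|y|$ by $|y|+1/j$ in the second equation and start from $(0,1/j)$. Then $\rho\ge1/j$, and the state stays in $\Omega$. The right-hand sides are bounded on bounded sets, uniformly in $j$. On a short interval, a subsequence of the states therefore converges uniformly and the controls converge weakly-$*$. The limit satisfies (6), and satisfies (4) where $\rho>0$. On $\{\rho=0,\ y\ne0\}$ it satisfies $\dot\rho\ge(K-\mu)g_2(|y|)>0$, so this set has measure zero. Finally, $\dot\rho<0$ when $\rho>K|y|/\mu$, so solutions can be continued while $z$ is bounded.

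We now construct a Lyapunov function. Choose $V_0>0$ and $\varepsilon_1\in(0,1]$ such that $C_1\varepsilon_1\le aV_0/4$, and such that $V\le V_0$ and $|\tilde\delta_0|\le\varepsilon_1$ imply $K|v|\le\mu/2$. Set

$$
W=\rho\max\{1,V/V_0\}^{4/a}.
$$

Suppose that $\max_i|\tilde\delta_i|\le\varepsilon_1$. Where $V>V_0$, (5) gives $\dot V/V\le-\frac a4\lambda(1+\nu)$, and hence $\dot W/W\le-\lambda$. Almost everywhere on $\{V\le V_0\}$, we have $\dot W/W=\lambda(\nu-\mu)\le-\mu\lambda/2$. Thus

$$
\max_i|\tilde\delta_i|\le\varepsilon_1\quad\Longrightarrow\quad \dot W\le-\tfrac\mu2\lambda(\rho)W. \tag{7}
$$

Let $S(\sigma)$ be the set of closed-loop states with $|z_i|\le g_i(\sigma)$ for all $i$ and $\rho\le\sigma$.

**Proposition 1.** *There are $C_3\ge1$, $\varepsilon_2\in(0,1]$ and $T_0>0$ with the following property. Suppose that the state is in $S(\sigma)$ at time $t_0$, and that $|\delta_i|\le\varepsilon_2g_{i+1}(\sigma)$ on $[t_0,t_1]$ for $0\le i\le r$. Then:*

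*(a) $|z_i|\le C_3g_i(\sigma)$ and $\rho\le C_3\sigma$ on $[t_0,t_1]$;*

*(b) the state is in $S(\sigma/2)$ for $t_0+T_0/\lambda(\sigma)\le t\le t_1$.*

*Proof.* Let $s>0$ be such that $|\delta_i|\le\varepsilon_1g_{i+1}(s)$ on $[t_0,t_1]$.

*Step 1.* Suppose that $\rho(t)\le s$, and that either $t\ge t_0+1/\lambda(s)$ or the state at $t_0$ is in $S(s)$. We claim that $|z_i(t)|\le Cg_i(s)$.

Let $I=[\max\{t_0,t-1/\lambda(s)\},t]$, and let $E$ be the subset of $I$ where $|y|>2s$. While $\rho\le2s$,

$$
\dot\rho\ge(K\mathbf 1_E-\mu)g_2(2s). \tag{8}
$$

Since $\mu g_2(2s)|I|\le\mu2^qs<s$, the variable $\rho$ cannot fall from $2s$ to $s$ within $I$. Hence $\rho\le2s$ and $|u|\le Cg_{r+1}(s)$ on $I$.

If $|I|<1/\lambda(s)$, the claim follows by integrating (1) from $t_0$. Otherwise, integration of (8) gives

$$
K|E|\le\mu|I|+s/g_2(2s)\le2|I|.
$$

So $|z_1|\le3s$ on at least half of $I$, and Lemma 1 applies.

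*Step 2.* Suppose that the hypotheses of Step 1 hold at a time $t_*$. We claim that

$$
|z_i(t)|\le C_3g_i(s),\qquad \rho(t)\le C_3s\qquad(t_*\le t\le t_1). \tag{9}
$$

If $\rho(t)\le s$, this is Step 1. Otherwise, let $t'$ be the last time before $t$ at which $\rho=s$. Step 1 and (6) give $W(t')\le Cs$. On $[t',t]$ we have $\rho\ge s$, so (7) applies and $W(t)\le Cs$. Therefore $\rho(t)\le Cs$ and $V(t)\le C$, and (9) follows from (3).

*Step 3.* Choose $\vartheta\in(0,1/2]$ with $C_3(2\vartheta)^{1/r}\le1$, and put $\varepsilon_2=\vartheta^q\varepsilon_1$. Statement (a) is (9) with $s=\sigma$ and $t_*=t_0$.

For (b), take $s=\vartheta\sigma$, which is allowed by (3). Whenever $\rho\ge s$, statement (a) gives $s\le W\le C\sigma$, and $\lambda(\rho)$ is comparable to $\lambda(\sigma)$. By (7), the inequality $\rho>s$ cannot persist for longer than $C/\lambda(\sigma)$. Hence, for a suitable $T_0$, there is a time $t_*$ between $t_0+1/\lambda(s)$ and $t_0+T_0/\lambda(\sigma)$ with $\rho(t_*)\le s$. Now (9) gives (b), because $C_3g_i(\vartheta\sigma)\le g_i(\sigma/2)$ for $i\le r$. ∎

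### C. Stabilization of the perturbed chain

**Theorem 2.** *There are positive constants $\varepsilon,c,R,C$, depending only on $r,q,\gamma_m,\gamma_M$, with the following property. Let $\phi$ be $\varepsilon$-dominated by a $q$-profile $\lambda_0$. Use (4) with $\lambda(\rho)=\lambda_0(R\rho)$, started in $\Omega$, and assume (H1).*

*(a) If the profile is proper, the controller stabilizes $\phi$ with margin $c$.*

*(b) For any such profile, proper or not, the origin of the closed loop is stable and attracts every run satisfying (H2) and (H3) with $d=d'=0$.*

*(c) If $|n(t)|\le c|z_1(t)|$ and $|w(t)|\le c|u(t)|$, the settling time from $S(\sigma)$ is at most*

$$
C\int_0^\sigma\frac{d\rho}{\rho\lambda(\rho)}. \tag{10}
$$

*Proof.* Take $R=2C_3$, $\varepsilon=\varepsilon_2/(2R)$ and $c=\varepsilon_2/(4C_2R^q)$. Let the $g_i$ be those of $\lambda$. Domination then reads $\phi_i(Rg(\sigma))\le\frac{\varepsilon_2}2g_{i+1}(\sigma)$. In the region $\{|z_i|\le Rg_i(\sigma),\ \rho\le R\sigma\}$, we therefore have

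$$
|\varphi_i|\le\tfrac{\varepsilon_2}2g_{i+1}(\sigma),\qquad c|z_1|\le\tfrac{\varepsilon_2}4\sigma,\qquad c|u|\le\tfrac{\varepsilon_2}4g_{r+1}(\sigma). \tag{11}
$$

Let $\sigma_*(d)$ be the infimum of those $\sigma>0$ for which $d\le\frac{\varepsilon_2}4\min\{\sigma,g_{r+1}(\sigma)\}$. It vanishes at $d=0$ and tends to zero with $d$. It is finite for all $d$ when the profile is proper.

Choose $\sigma>\sigma_*(d)$ such that the initial state is in $S(\sigma)$. Until the state leaves the above region, (H2) and (11) give the hypothesis of Proposition 1. Since $C_3<R$, part (a) of that proposition shows that the state never leaves. This proves (S1), and stability when $d=0$. By part (b), the state is in $S(\sigma/2)$ for all large $t$.

Suppose now that the state is in $S(s)$ for all large $t$, where $s>\sigma_*(d')$. By (H3) and (11), $|\delta_i|\le\varepsilon_2g_{i+1}(s)$ for all large $t$. The state is therefore eventually in $S(s/2)$. By iteration, it is eventually in $S(s)$ for every $s>\sigma_*(d')$. Together with (6), this proves (a) and (b).

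In case (c), the argument can be restarted at any time. The settling time is thus at most $T_0\sum_{j\ge0}1/\lambda(2^{-j}\sigma)$. By (3), this sum is bounded by (10). ∎

## IV. Necessity of domination

**Theorem 3.** *Suppose that a controller stabilizes $\phi$ with margin $c\in(0,1)$. Then $\phi$ is $(C_r/c^2)$-dominated by a proper $q(c)$-profile, where $C_r$ depends only on $r$ and*

$$
q(c)=\ell\log_2\frac4c,\qquad \ell=\Big\lfloor\frac8c\Big\rfloor+1.
$$

The proof uses two classical ideas. One is to reproduce nearly worst-case responses repeatedly, as in converse small-gain arguments [14]. The other is to hide a motion of the plant in the sensor error, as in the accuracy limits for differentiators [2].

### A. Error levels at which the controller has bounded gain

Take $\gamma\equiv1$ and $z(0)=0$. A *history* is a run on a compact interval that satisfies (H1). For $b=(N,L)\in(0,\infty)^2$, a *$b$-continuation* of a history $H$ is a history prolonging $H$ with $|n|\le N$ and $|w|\le L$ on the added interval.

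Let $A(H,b)\in[0,\infty]^2$ consist of the suprema, over all $b$-continuations, of the essential suprema of $|z_1|$ and of $|u|$ on the added interval. We call $b$ *safe at $H$* if

$$
A(H,b)\le2b/c.
$$

The quantity $A(H,b)$ is nondecreasing in $b$, and it does not increase when $H$ is replaced by a $b$-continuation. Thus, if $b$ is safe at $H$:

- $b$ is safe at every $b$-continuation of $H$;
- every positive $b'$ with $\frac c2A(H,b)\le b'\le b$ is safe at $H$;
- by well-posedness, continuations with $\varphi=0$ and prescribed errors bounded by $b$ exist for any length of time.

**Lemma 3.** *There are numbers $B_1,B_2,\dots$ with the following property. For every integer $m\ge2$, there are a history $H$ and a continuous path in $(0,\infty)^2$, nondecreasing in both coordinates, all of whose points are safe at $H$. The path meets $\{N\le1/m\}$ and each square $[j,B_j]^2$, $1\le j\le m$.*

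*Proof.* Consider the histories satisfying (H2) with $d=m$. By (S1), the sum of the peaks of $|z_1|$ and $|u|$ is bounded over them. Choose one, $H_*$, for which this sum is within $1$ of its supremum. Let $a_*$ be its pair of peaks, and put $b_*=\max\{(m,m),ca_*\}$. Every $b_*$-continuation still satisfies (H2). Hence $A(H_*,b_*)\le a_*+(1,1)\le2b_*/c$, and $b_*$ is safe.

We next lower the level. Let $d'>0$, let $H^0$ be a $b_*$-continuation of $H_*$, and let $b^0$ be safe at $H^0$ with $(d',d')\le b^0\le b_*$. Given $H^j$ and $b^j$, construct $H^{j+1}$ by three successive $b^j$-continuations:

1. one on which $|z_1|$ reaches half of its supremum over continuations;
2. one on which $|u|$ reaches half of its supremum over the continuations then available;
3. one of length $1$.

The pair $a^j$ of peaks on the whole added interval satisfies $a^j\ge\frac12A(H^{j+1},b^j)$. Put

$$
b^{j+1}=\max\{(d',d'),\tfrac c2A(H^{j+1},b^j)\}\le b^j.
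$$

Every point of the segment from $b^{j+1}$ to $b^j$ is safe at $H^{j+1}$, and remains safe at all later histories.

We have $b^{j+1}\le\max\{(d',d'),ca^j\}$. The union of the $H^j$ is therefore a run on $[0,\infty)$ with

$$
(\|n\|_a,\|w\|_a)\le\lim_jb^j\le\max\{(d',d'),\,c(\|z_1\|_a,\|u\|_a)\}.
$$

It satisfies (H1)–(H3). By (S2), after finitely many steps,

$$
(d',d')\le b^j\le2\big(d'+\alpha(d'),\,d'+\beta(d')\big).
$$

Stop at such a step.

Starting from $(H_*,b_*)$, apply this procedure with $d'=m,m-1,\dots,1$, and finally with $d'\le1$ so small that $2(d'+\alpha(d'))\le1/m$. The segments obtained form the required path, with $B_j=2(j+\alpha(j)+\beta(j))$. ∎

### B. Domination at each level

Put $G_i(N,L)=N(L/N)^{(i-1)/r}$ for $1\le i\le r+1$, and $G=(G_1,\dots,G_r)$.

We shall use the following *hiding operation*. On a final interval of a run, let $e$ be a polynomial whose derivatives of order less than $r$ vanish at the left endpoint. Replace

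$$
z_j\ \text{by}\ z_j+e^{(j-1)},\qquad n\ \text{by}\ n-e,\qquad w\ \text{by}\ w+e^{(r)}. \tag{12}
$$

The result is a run with the same $(y,u,\zeta)$. If $\varphi=0$ on that interval, (H1) is preserved.

**Lemma 4.** *There are $\theta,C>0$, depending only on $r$, such that every pair $(N,L)$ which is safe at some history satisfies*

$$
\phi_i(\theta G(N,L))\le Cc^{-2}G_{i+1}(N,L),\qquad 1\le i\le r.
$$

*Proof.* Let $b=(N,L)$ be safe at $H$. Put $\lambda=(L/N)^{1/r}$ and $\Lambda=2C_0/c$. On the added interval of every $b$-continuation,

$$
|z_j|\le\Lambda G_j\quad(j\le r),\qquad |u|\le\Lambda G_{r+1}. \tag{13}
$$

Indeed, stop the continuation at any time and prolong it for a time $1/\lambda$ with $\varphi=0$ and $n=w=0$. Safety gives $|z_1|\le2N/c$ and $|u|\le2L/c$, and Lemma 1 applies.

Now continue $H$ for a time $1/\lambda$ with $\varphi=0$ and $n=w=0$, up to a time $T$. Apply (12) with the polynomial of degree at most $2r-1$ for which $e^{(j-1)}(T)=\pm2\theta G_j$, each sign agreeing with that of $z_j(T)$. By scaling, $|e|\le N$ and $|e^{(r)}|\le L$ if $\theta=\theta(r)$ is small. We obtain a $b$-continuation with $|z_j(T)|\ge2\theta G_j$ for every $j$.

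Fix $i$. Continue with $n=w=0$, with $\varphi_j=0$ for $j\ne i$, and with

$$
\varphi_i=\phi_i(\theta G)\operatorname{sign}z_i(T).
$$

While $|z_j|\ge\theta G_j$ for all $j$, condition (H1) holds, and so does (13). Each $|z_j|$ then decreases at a rate of at most $\Lambda\lambda G_j$. This situation therefore lasts for at least $\tau=\theta/(\Lambda\lambda)$, and

$$
\tau\phi_i(\theta G)\le|z_i(T+\tau)|\le\Lambda G_i.
$$

Hence $\phi_i(\theta G)\le\Lambda^2\theta^{-1}G_{i+1}$. ∎

### C. The bound on the degree

**Lemma 5.** *If $(N,L)$ and $(N',L')$ lie on a path given by Lemma 3 and $L'\ge2^{q(c)}L$, then $N'>2N$.*

*Proof.* Choose points $b_j=(N_j,L_j)$ on the path between the two given points, with $b_0=(N,L)$ and $L_j=(4/c)^jL$ for $0\le j\le\ell$. After the end of $H$, take consecutive intervals $I_j=[t_{j-1},t_j]$, $1\le j\le\ell$, with

$$
L_j|I_j|^r/r!=N.
$$

Let $s\in\{-1,1\}$ agree with the sign of the first component of $e^{J(t_\ell-t_0)}z(t_0)$. Continue $H$ with $\varphi=0$, $n=0$, and $w=sL_j$ on $I_j$. This is a $b_\ell$-continuation.

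Restrict it to $[0,t_j]$ and apply (12) on $I_j$ with $e(t)=-sL_j(t-t_{j-1})^r/r!$. On $I_j$, the new run has $w=0$ and $|n|\le N\le N_{j-1}$. On the earlier added intervals it has $n=0$ and $|w|\le L_{j-1}$. It is thus a $b_{j-1}$-continuation with the same control. Safety gives

$$
|u|\le2L_{j-1}/c=L_j/2\qquad\text{on }I_j.
$$

In the original run, $sz_1^{(r)}\ge L_j/2$ on each $I_j$. By Taylor's formula,

$$
sz_1(t_\ell)\ge\sum_{j=1}^{\ell}\frac{L_j}2\int_{I_j}\frac{(t_j-t)^{r-1}}{(r-1)!}\,dt=\frac{\ell N}2.
$$

Since $b_\ell$ is safe, $N'\ge N_\ell\ge c\ell N/4>2N$. ∎

*Proof of Theorem 3.* For each integer $k$ with $2^k\in[1/m,m]$, choose a point $(2^k,L_k^m)$ on the $m$-th path of Lemma 3. By monotonicity and Lemma 5,

$$
L_k^m\le L_{k+1}^m\le2^{q(c)}L_k^m. \tag{14}
$$

Also $L_0^m\le B_2$, and $L_k^m\ge j$ whenever $B_j<2^k\le m$. Along a diagonal subsequence, each $L_k^m$ therefore converges to a positive number $L_k$. These limits satisfy (14), and $L_k\to\infty$ as $k\to\infty$.

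Let $\rho\in[2^{k-1},2^k]$ and $L\in[L_k^m,L_{k+1}^m]$. The path contains a point $(N,L)$ with $\rho\le N\le4\rho$, and then $G_i(\rho,L)\le G_i(N,L)\le4G_i(\rho,L)$ for $i\le r+1$. Lemma 4 gives

$$
\phi_i(\theta G(\rho,L))\le4Cc^{-2}G_{i+1}(\rho,L). \tag{15}
$$

By continuity, (15) holds on $[2^{k-1},2^k]\times[L_k,L_{k+1}]$ for every $k\in\mathbb Z$.

Define $\Gamma(2^{k-1})=L_k$, and interpolate linearly in logarithmic coordinates. By (14), the logarithmic slope of $\Gamma$ lies in $[0,q(c)]$. Hence

$$
\lambda(\theta\rho)=(\Gamma(\rho)/\rho)^{1/r}
$$

defines a proper $q(c)$-profile, with $g_i(\theta\rho)=\theta G_i(\rho,\Gamma(\rho))$. Inequality (15) becomes (2) with $M=4C/(\theta c^2)$. ∎

## V. Discussion of special cases

### A. Bounded and fixed-time controllers

Let $\phi_r\equiv\bar\varphi>0$ and $\phi_i\equiv0$ for $i<r$. Fix $q>1$, and take $M\ge\bar\varphi/\varepsilon$. Assume that the errors are as in Theorem 2(c).

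The profile $\lambda_0(\rho)^r=M/\rho$ has degree $-1/r$. By (6) and (10), it gives a bounded control and global finite-time convergence. The profile $\lambda_0(\rho)^r=M\max\{\rho^{-1},\rho^{q-1}\}$ gives a settling time of at most $CM^{-1/r}$ from every initial state. Both controllers use only $y$. We do not claim that they attain the minimal discontinuity amplitude studied in [1].

### B. Sums of monomials: two degrees suffice

Suppose that each $\phi_i$ is a finite sum of monomials $\prod_j|z_j|^{\alpha_j}$, with positive coefficients and real exponents $\alpha_j\ge0$. To a monomial of $\phi_i$, associate

$$
m_0=\sum_j\alpha_j-1,\qquad m_1=\sum_j(j-1)\alpha_j-i.
$$

**Corollary 1.** *Some positive multiple of $\phi$ can be stabilized with a positive margin if and only if there are $\kappa_0\ge-1/r$ and $\kappa_\infty>-1/r$ such that every monomial satisfies*

$$
m_0+\kappa_0m_1\ge0\ge m_0+\kappa_\infty m_1. \tag{16}
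$$

*All multiples can be stabilized with a common margin if and only if, in addition, the numbers $m_1$ are all negative or all positive.*

*Proof.* Apart from its coefficient, the ratio of a monomial at $g(\rho)$ to $g_{i+1}(\rho)$ is $\rho^{m_0}\lambda^{m_1}$. Under (16), it is bounded for the profile equal to $\rho^{\kappa_0}$ on $(0,1]$ and to $\rho^{\kappa_\infty}$ on $[1,\infty)$.

Conversely, domination bounds from above the linear forms $m_0\log\rho+m_1\log\lambda$. Any limit point of $\log\lambda/\log\rho$ as $\rho\to0$ serves as $\kappa_0$. The same inequalities, together with $\log\rho\ge0$ and $\log\rho+r\log\lambda\ge0$, define a polyhedron. By properness, it contains points at which the last two quantities are both arbitrarily large. Its recession cone therefore contains a vector $(1,\kappa_\infty)$ with $\kappa_\infty>-1/r$.

If the $m_1$ have one strict sign, multiplying $\lambda$ by a suitable constant makes all the ratios arbitrarily small. Conversely, domination with small $M$ gives a vector at which all the linear forms are negative. Add a nonnegative multiple of $(1,\kappa_\infty)$ or of $-(1,\kappa_0)$ to cancel its first coordinate. The forms remain negative, so the $m_1$ have one strict sign. Theorem 1 completes the proof. ∎

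Thus, under the margin requirement, the use of two degrees in [6] and its division into a high-gain and a low-gain case cannot be improved for these bounds.

### C. General bounds: the degree may have to vary at all scales

Let $r\ge3$, and let $\lambda_*$ be any profile with degree in $[0,1]$, with associated functions $g_i^*$. Put $\phi_i=0$ for $i>1$ and

$$
\phi_1=\max\big\{g_2^*(|z_1|),\ g_2^*\circ(g_3^*)^{-1}(|z_3|)\big\}.
$$

This bound is $1$-dominated by $\lambda_*$, so (4) stabilizes a small multiple of it.

Suppose that another profile $\lambda$ $M$-dominates it, with $M\ge1$, and let $x=\lambda(\rho)/\lambda_*(\rho)$. The first term gives $x\ge1/M$. The logarithmic slope of $g_2^*\circ(g_3^*)^{-1}$ is $(1+\kappa)/(1+2\kappa)\ge2/3$. If $x\ge1$, the second term therefore gives $x^{4/3}\le Mx$. Hence

$$
\lambda_*/M\le\lambda\le M^3\lambda_*.
$$

The perturbation determines the profile up to a constant. If $\log\lambda_*/\log\rho$ has no limit at infinity, no profile with constant degree near infinity dominates it.

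### D. The limit on growth

**Corollary 2.** *If $\phi$ can be stabilized with a positive margin, then it is polynomially bounded. The converse holds, with no smallness assumption, when each $\phi_i$ depends only on $|z_1|$ and is $O(|z_1|)$ at the origin.*

*Proof.* Theorem 3 and (3) give $\phi_i(a)\le C(1+|a|)^{rq(c)}$. Conversely, suppose that $\phi_i\le C\max\{|z_1|,|z_1|^{1+p}\}$ with $p\ge0$. Apply Theorem 2 with $\lambda_0(\rho)=M\max\{1,\rho^p\}$ and $M$ large. ∎

The order of $q(c)$ in Theorem 3 is optimal for every $r$.

**Theorem 4.** *Let $\gamma_m=\gamma_M=1$, $\phi_r=|z_1|^p$ with $p\ge1$, and $\phi_i=0$ for $i<r$. Stabilization with margin $c$ is impossible if $p>q(c)$. For all sufficiently small $c$, it is possible if $p\le a_rc^{-1}\log(1/c)$, where $a_r>0$ depends only on $r$.*

*Proof.* Under stabilization, Theorem 3 gives $\rho^p\le Cg_{r+1}(\rho)\le C'\rho^{q(c)}$ for $\rho\ge1$. This proves the first statement.

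For the second, we use a bank of filters with soft thresholds, an idea taken from wavelet shrinkage [20]. For parameters $h\in(0,1]$, $B\ge2$ and $\omega_0\ge1$, put

$$
N_k=(1+h)^k,\qquad \omega_k=\omega_0B^{k/r},\qquad L_k=N_k\omega_k^r\qquad(k\ge0),
$$

and $(N_k,L_k)=2^k(N_0,L_0)$ for $k<0$. Choose a smooth kernel $\chi$, supported in $(0,1)$, with integral $1$ and vanishing moments of orders $1,\dots,r-1$. Let $\chi_k(t)=\omega_k\chi(\omega_kt)$.

Let $f$ be $y$ minus the $r$-fold integral of $u$ from time $0$, extended by zero to negative times. With $\operatorname{dz}_s(x)=x-\operatorname{sat}_s(x)$, define $u=-v^{(r)}$, where

$$
v=\chi_0*\chi_0*f+\sum_{k\ge1}(\chi_k+\chi_{k-1})*\operatorname{dz}_{C'N_{k-1}}\big((\chi_k-\chi_{k-1})*f\big). \tag{17}
$$

We have $f=n+F$ with $F^{(r)}=\delta_r=\varphi_r+w$. The initial condition is accounted for by extending $F$ to negative times as a smoothly truncated polynomial and setting $n=-F$ there. This gives $n$ and $\delta_r$ values of size $O(|z(0)|)$ for $t<0$. For prescribed $n$ and $\delta_r$, the signal $f$ does not depend on $u$. Since $N_k\to\infty$, the sum (17) is locally finite. The loop is therefore well posed, $u$ is continuous, and $z_1=F-v$.

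Suppose that $|n|\le N_m$ and $|\delta_r|\le L_m$ on $[t-2/\omega_0,t]$, with $m\ge0$. By Taylor's formula, convolution with $\chi_k$ or with $\chi_k*\chi_k$ changes $F$ by at most $CL_m\omega_k^{-r}$. For a suitable $C'=C'(r)$, all terms with $k>m$ in (17) therefore vanish. The other terms telescope:

$$
v=\chi_m*\chi_m*f-\sum_{k=1}^m(\chi_k+\chi_{k-1})*\operatorname{sat}_{C'N_{k-1}}\big((\chi_k-\chi_{k-1})*f\big).
$$

Summing the geometric series gives, with $C=C(r)\ge1$,

$$
|z_1(t)|\le CN_m/h,\qquad |u(t)|\le CL_m. \tag{18}
$$

The same estimate holds for $m<0$, when only the linear term is active.

For small $c$, take $h=8Cc$ and $B=1/(16Cc)$, and assume $p\le h^{-1}\log B$. Then, for every integer $m$,

$$
N_m^p\le L_m/L_0,\qquad N_{m-1}\ge N_m/2,\qquad L_{m-1}\ge L_m/(2B).
$$

Choose $\omega_0$ so that $L_0\ge8B(2C/h)^p$. Whenever (18) holds with $2C$ in place of $C$, we obtain

$$
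c|z_1|\le N_{m-1}/2,\qquad c|u|\le L_{m-1}/4,\qquad |z_1|^p\le L_{m-1}/4. \tag{19}
$$

Take $m$ large in terms of $|z(0)|+d$. By continuity, (H2) and (19) show that (18) holds at all times. By (H3) and (19), if (18) holds eventually at level $m$ and $4d'\le\min\{N_{m-1},L_{m-1}\}$, then it holds eventually at level $m-1$. The other components of $z$ are bounded by Lemma 1 for $t\ge1$, and by direct integration for $t\le1$. This proves (S1) and (S2). Finally, $h^{-1}\log B$ is of order $c^{-1}\log(1/c)$. ∎

## VI. Conclusions

For integrator chains with monotone state-dependent perturbation bounds, output-feedback stabilization with a positive margin is equivalent, up to a constant factor in the bounds, to domination along a proper profile of bounded degree. In this sense, the controller (4) can do whatever any causal controller can do. The converse uses errors at both the sensor and the actuator whose memory has no known decay rate, and it makes no assertion about loops with ideal sensors or actuators. The exact largest tolerable multiple of a given bound remains undetermined.

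## References

[1] S. Laghrouche, M. Harmouche and Y. Chitour, "Stabilization of perturbed integrator chains using Lyapunov-based homogeneous controllers," arXiv:1303.5330, 2013.

[2] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[3] S. Bhat and D. Bernstein, "Geometric homogeneity with applications to finite-time stability," *Math. Control Signals Systems*, vol. 17, 2005.

[4] Y. Hong, "Finite-time stabilization and stabilizability of a class of controllable systems," *Systems Control Lett.*, vol. 46, 2002.

[5] C. Qian, "A homogeneous domination approach for global output feedback stabilization of a class of nonlinear systems," *Proc. American Control Conf.*, 2005.

[6] V. Andrieu, L. Praly and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, 2008.

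[7] Y. Chitour, R. Ushirobira and H. Bouhemou, "Stabilization for a perturbed chain of integrators in prescribed time," arXiv:1908.06782, 2019.

[8] L. Praly, "Generalized weighted homogeneity and state dependent time scale for linear controllable systems," *Proc. IEEE Conf. Decision and Control*, 1997.

[9] L. Praly and Z.-P. Jiang, "Linear output feedback with dynamic high gain for nonlinear systems," *Systems Control Lett.*, vol. 53, 2004.

[10] P. Krishnamurthy and F. Khorrami, "Dynamic high-gain scaling: state and output feedback with application to systems with ISS appended dynamics driven by all states," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[11] P. Krishnamurthy and F. Khorrami, "Generalized state scaling and applications to feedback, feedforward, and nontriangular nonlinear systems," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[12] F. Mazenc, L. Praly and W. P. Dayawansa, "Global stabilization by output feedback: examples and counterexamples," *Systems Control Lett.*, vol. 23, 1994.

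[13] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[14] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Systems Control Lett.*, vol. 11, 1988.

[15] T. T. Georgiou and M. C. Smith, "Robustness analysis of nonlinear feedback systems: an input-output approach," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[16] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automat. Control*, vol. 45, 2000.

[17] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740, 2026.

[18] Z.-P. Jiang, A. R. Teel and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Systems*, vol. 7, 1994.

[19] A. R. Teel, "A nonlinear small gain theorem for the analysis of control systems with saturation," *IEEE Trans. Automat. Control*, vol. 41, 1996.

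[20] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.
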